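\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\dec}{\mathrm{dec}}

\begin{document}

\title{Simple encoding and decoding for non-adaptive threshold group testing without gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In threshold group testing without gap, a pool of items tests positive exactly when it holds at least $u$ defective items. The task is to find a set of between $u$ and $d$ defective items among $n>d$ items. Bui, Kuribayashi, Cheraghchi, and Echizen (2019) gave non-adaptive schemes that are quickly decodable and tolerate wrong outcomes, by combining threshold disjunct matrices with efficiently decodable disjunct matrices. We give a short, self-contained proof of their result that uses neither kind of matrix. Nested pools reveal the $u$th smallest hash value of a defective item, and bits appended to the hash values reveal the item itself. With high probability, the resulting design identifies every such set despite $e$ wrong outcomes. It has $t=O\bigl(d^2\ln n\cdot(e+d\ln\frac{3n}{d})\bigr)$ tests and is decoded in time $O(t)$, with constants independent of $u$.
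\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing, which goes back to Dorfman~\cite{dorfman}, looks for at most $d$ defective items among $n$ by testing pools of items. In the classical model, one defective item makes a pool positive. In the \textit{threshold} model of Damaschke~\cite{damaschke}, it takes $u$ of them. We treat the case without gap, in which every pool with fewer than $u$ defective items is negative. We also require the design to be \textit{non-adaptive}, meaning that all pools are chosen before any outcome is seen. Following~\cite{source}, we call this problem $u$-NATGT.

Two quantities are of interest: the number of tests and the decoding time. For fixed $u$, Cheraghchi~\cite{cheraghchi} showed that $O(d^2\ln d\cdot\ln(n/d))$ tests suffice, but gave no fast decoder. Bui et al.~\cite{bui2017} obtained a decoding time polylogarithmic in $n$, with a number of tests that contains the factor $\alpha=\frac{d^d}{u^u(d-u)^{d-u}}$. The same authors then used Cheraghchi's matrices to replace this factor and to tolerate wrong outcomes~\cite{source}. Later, Bui, Chee, and Vu~\cite{bcv} combined a selector with two disjunct matrices to handle exactly $d$ defective items and correct outcomes. Their bounds contain the factor $\min\{u^u,(d-u)^{d-u}\}$.

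In all of these works, one design must serve every defective set. Fewer tests are needed if a small probability of failure is allowed~\cite{chan,reisizadeh}, and precise results for that setting with fixed $u$ have appeared recently~\cite{hofstad,coja}. They do not give the worst-case guarantee studied here.

\subsection{Contribution}

Let $2\le u\le d<n$, $p\in[0,1)$, and $d_0=\max\{u,d-u\}$. Let $\sfW=\sfW(d\ln n)$, where $\sfW(\cdot)$ is the Lambert function, and put
\begin{equation}
\label{eq:hk}
h=\frac{d_0^2\ln(n/d_0)}{(1-p)^2},\qquad k=\frac{d^2\ln^2n}{\sfW^2}.
\end{equation}
The main result of~\cite{source}, stated there as Corollaries~1 and~2, gives two schemes that tolerate $\Omega(ph/d_0)$ wrong outcomes. The first has $O(hk)$ tests and decoding time $O(h\,\dec_0)$. The second has $O(hk\ln n)$ tests and decoding time $O(h\,\dec_1)$. Here
\begin{align*}
\dec_0&=\frac{d^{3.57}\ln^{6.26}n}{\sfW^{6.26}}+d^2k^2,\\
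\dec_1&=\max\left\{k\ln n,\ \frac{ud\ln^4n}{\sfW^3}\right\}.
\end{align*}

We prove both statements at once. Corollary~\ref{cor:main} tolerates $\lceil h/d_0\rceil$ wrong outcomes, and its number of tests and decoding time are both $O(hd\ln n)$, where $d\ln n\le k$. The proof consists of a symmetry argument (Lemma~\ref{lem:block}) and a union bound (Lemma~\ref{lem:votes}), and it invokes no result from group testing or coding theory. Its constants are absolute, whereas those obtained in~\cite{source} depend on $u$ (see Section~\ref{sec:review}). As in~\cite{source}, the matrix is drawn at random once and the decoder is deterministic. Table~\ref{tbl:comparison} compares the bounds.

Several ingredients are known. Using $u-1$ defective items to turn a threshold test into a classical one is Damaschke's idea~\cite{damaschke}, and it is used non-adaptively in~\cite{cheraghchi,chan,bcv}. Isolating an item at random and reading its index bit by bit is standard in data streams and in group testing~\cite{cormode,grotesque,saffron}, as is checking the result against the hash function~\cite{cormode}. Voting against errors is used in~\cite{source}. Our symmetry argument is the one behind the pivotal voter of Shapley and Shubik~\cite{shapley}. What we add is the use of \textit{nested} pools on a hash value with one bit appended. Such a chain of pools always crosses the threshold, so there is no need to construct pools with a prescribed number of defective items.

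\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Scheme & \#defective items & Threshold & Error tolerance & Number of tests $t$ & Decoding time\\
\hline
Bui et al.~\cite{bui2017} & $u$ to $d$ & $2\le u\le d$ & none & $O(\alpha d^3\ln n\cdot\ln\frac nd)$ & $t\cdot\mathsf{poly}(d,\ln n)$\\
\hline
Bui et al.~\cite[Cor.~1]{source} & $u$ to $d$ & $u\ge2$ fixed & $\Omega(ph/d_0)$ & $O(hk)$ & $O(h\,\dec_0)$\\
\hline
Bui et al.~\cite[Cor.~2]{source} & $u$ to $d$ & $u\ge2$ fixed & $\Omega(ph/d_0)$ & $O(hk\ln n)$ & $O(h\,\dec_1)$\\
\hline
Bui, Chee, and Vu~\cite{bcv} & exactly $d$ & $u\ge2$ fixed & none & $O(d^3\ln^2n\cdot\ln\frac nd)$ & $O(t+d^2\ln n\cdot\ln^3\frac nd)$\\
\hline
\textbf{Corollary~\ref{cor:main}} & $u$ to $d$ & $2\le u\le d$ & $\lceil h/d_0\rceil$ & $O(hd\ln n)$ & $O(t)$\\
\hline
\end{tabular}
\medskip
\caption{Quickly decodable schemes that serve all defective sets, with $h$ and $k$ as in~\eqref{eq:hk}. The bounds of~\cite{source} are stated there for all $2\le u\le d$, but they rest on a lemma in which $u$ is a constant.}
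\label{tbl:comparison}
\end{table*}

\subsection{Organization}

Section~\ref{sec:pre} fixes the notation, the problem, and the hash functions. Section~\ref{sec:review} recalls the scheme of~\cite{source}; nothing later depends on it. Section~\ref{sec:proposed} gives the new scheme and its analysis, and Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}
\label{sec:pre}

We identify each row of a binary measurement matrix with the pool of items that it selects. The following notation is used throughout.
\begin{enumerate}
\item $n,d,u,e$: the number of items, the bound on the number of defective items, the threshold, and the bound on the number of wrong outcomes.
\item $[n]=\{0,\ldots,n-1\}$: the set of items.
\item $L=\lceil\log_2n\rceil$, and $x_0,\ldots,x_{L-1}$: the binary digits of an item $x$.
\item $m$: the power of two with $10d\le m<20d$.
\end{enumerate}
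The ``$u$th smallest value'' of a function on a set is always counted with multiplicity. Time is measured on a RAM whose words can hold the index of an item or of a test.

\subsection{Problem definition}

The defective set $D\subseteq[n]$ is \textit{admissible} if $u\le|D|\le d$. The lower bound is implicit in~\cite{source} and is necessary, since all tests are negative when $|D|<u$. The correct outcome of a pool $P$ is positive if $|P\cap D|\ge u$ and negative otherwise. A measurement matrix with a decoder \textit{tolerates $e$ errors} if, for every admissible $D$, the decoder returns $D$ from every outcome vector with at most $e$ wrong entries.

\subsection{Hash functions}
\label{sub:hash}

A \textit{hash function} is a random map $f:[n]\to[m]$ whose values at any $d+1$ distinct items are independent and uniform. A completely random map would do. To spare the decoder a table of size $n$, we use the usual polynomial construction~\cite{wegman}.

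Let $w=\max\{L,\log_2m\}=O(L)$ and view the items as elements of the field $\mathbb{F}_{2^w}$. Choose a uniformly random polynomial of degree at most $d$, and let $f(x)$ be the last $\log_2m$ bits of its value at $x$. Interpolation gives the required independence. The function is stored in $O(dL)$ bits. By Horner's rule with shift-and-add multiplication, it is evaluated in time $O(dL)$.

\section{Review of Bui et al.'s scheme}
\label{sec:review}

The scheme of~\cite{source} is a product of two matrices. The first, $\cG$, has rows $G_1,\ldots,G_{h'}$ and is \textit{good}: for every admissible $D$, each $j\in D$ lies in more than $2e$ rows $G_i$ with $|G_i\cap D|=u$. The second, $\cM$, has rows $M_1,\ldots,M_{k'}$ and is \textit{$(d+1)$-disjunct}: for every set $S$ of at most $d+1$ items and every $j\notin S$, some row contains $j$ and misses $S$. The tests are the $(2k'+1)h'$ pools $G_i$, $G_i\cap M_l$, and $G_i\setminus M_l$.

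For completeness we prove the general statement about this product, which is Theorem~5 of~\cite{source}. The argument shortens that of~\cite{bui2017,source} by ignoring the pools $G_i\cap M_l$.

\begin{proposition}
Let $\cG$ and $\cM$ be as above. Suppose that $\cM$ has a classical group testing decoder running in time $O(\sfA)$, and that each of its columns can be listed in time $O(\sfB)$. Then the product tolerates $e$ errors with decoding time $O(h'(\sfA+u\sfB))$.
\end{proposition}

\begin{proof}
For each $G_i$ reported positive, let $z_l=1$ if $G_i\setminus M_l$ is reported negative, and $z_l=0$ otherwise. Run the decoder of $\cM$ on $\mathbf z$. If it returns $u$ items within its time bound, give a vote to each returned item $j$ such that $z_l=1$ whenever $j\in M_l$. With counters initialized on first use, this takes the stated time.

Suppose that the outcomes belonging to $G_i$ are correct, and let $S=G_i\cap D$. If $|S|<u$, there are no votes. If $|S|\ge u$ and $j\notin S$, a row $M_l$ that contains $j$ and misses $S$ has $z_l=0$, so $j$ gets no vote. If $|S|=u$, then $z_l=1$ exactly when $M_l$ meets $S$, so every item of $S$ gets a vote. Errors affect at most $e$ indices $i$. Hence $D$ is the set of items with more than $e$ votes.
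\end{proof}

Most of the work lies in supplying the two matrices. In~\cite{source}, $\cM$ is one of two constructions from~\cite{bui2018}. The matrix $\cG$ is a threshold $(d_0,u;2e)$-disjunct matrix from~\cite{cheraghchi}, which is shown to be good by a case analysis.

The bounds of~\cite{cheraghchi} treat $u$ as a constant, and this cannot be avoided. When $d=2u$, threshold disjunctness demands, for any two disjoint sets of $u$ items, a row that contains the first and misses the second. The splittings of one set of $2u$ items then already require $\binom{2u}{u}$ different rows.

\section{Proposed scheme}
\label{sec:proposed}

Let $1\le u\le d<n$ and $e\ge0$ be integers. Our measurement matrix is a stack of independent blocks, each of which votes for at most one item.

\subsection{On construction of a single block}

\begin{definition}
\label{def:block}
Given $f:[n]\to[m]$, put $f_b(x)=2f(x)+x_b$. The block of $f$ consists of the $2mL$ pools
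\[
P_{b,i}=\{x\in[n]: f_b(x)\le i\},\qquad b\in[L],\ i\in[2m].
\]
Let $i_b$ be the least $i$ for which $P_{b,i}$ is reported positive. The block votes for the item $j$ if, for every $b$, the index $i_b$ exists and equals $f_b(j)$.
\end{definition}

Only one item can receive the vote, namely the one whose binary digits are the parities of $i_0,\ldots,i_{L-1}$.

\begin{lemma}
\label{lem:block}
Fix an admissible set $D$ and an item $j$. Let $f$ be a hash function, and suppose that all outcomes are correct. Then the block of $f$ votes for $j$ with probability at most $1/m$ if $j\notin D$, and at least $8/m$ if $j\in D$.
\end{lemma}

\begin{proof}
The values of $f$ on $D\cup\{j\}$ are independent and uniform. By the definition of a threshold test, $i_b$ is the $u$th smallest value of $f_b$ on $D$.

Let $j\notin D$. A vote for $j$ requires $f(j)=\lfloor i_0/2\rfloor$. Since $i_0$ depends only on the values of $f$ on $D$, this has probability $1/m$.

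Let $j\in D$, and let $v$ be the $u$th smallest value of $f$ on $D$. Some item of $D$ takes the value $v$, so by symmetry
\[
\Pr[f(j)=v]\ge 1/|D|\ge 10/m.
\]
If $j$ shares the value $v$ with another item of $D$, then $f(j)$ equals the $(u-1)$th or the $u$th smallest value of $f$ on $D\setminus\{j\}$. These values, of which at most two exist, are independent of $f(j)$. So this event has probability at most $2/m$.

Hence, with probability at least $8/m$, the item $j$ is the only item of $D$ with value $v$. Then $u-1$ items of $D$ have smaller values and the others have larger values. Since $f(x)<f(y)$ implies $f_b(x)<f_b(y)$, we get $i_b=f_b(j)$ for every $b$.
\end{proof}

\subsection{Encoding procedure}

Put
\[
\lambda=\max\bigl\{e,\ \lceil 9d\ln(3n/d)\rceil\bigr\}.
\]
Draw $m\lambda$ independent hash functions, and let $\cT$ be the stack of their blocks. The number of tests is $t=2m^2L\lambda$.

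\subsection{The decoding procedure}

Algorithm~\ref{alg:decode} collects the votes of Definition~\ref{def:block} and keeps the items that have more than $3\lambda$ of them.

\begin{algorithm}[ht]
\caption{Decoding with up to $e$ wrong outcomes}
\label{alg:decode}
\textbf{Input:} The outcomes of $\cT$ and the $m\lambda$ hash functions.\\
\textbf{Output:} The defective set.
\begin{algorithmic}[1]
\For{each block, with hash function $f$}
\State Find $i_0,\ldots,i_{L-1}$; skip the block if one is missing.
\State $j\gets\sum_{b}2^b\,(i_b\bmod 2)$.
\If{$j<n$ and $\lfloor i_b/2\rfloor=f(j)$ for all $b$}
\State Give one vote to $j$.
\EndIf
\EndFor
\State \Return the items with more than $3\lambda$ votes.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the decoding procedure}

\begin{lemma}
\label{lem:votes}
With probability at least $1-1/n$, the matrix $\cT$ has the following property. For every admissible $D$, if all outcomes are correct, then each item of $D$ gets more than $4\lambda$ votes and each other item gets fewer than $2\lambda$ votes.
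\end{lemma}

\begin{proof}
Fix $D$ and $j$, and let $X$ be the number of votes for $j$. It is a sum of $m\lambda$ independent indicators, whose means are bounded in Lemma~\ref{lem:block}. Apply Markov's inequality to $2^{X}$ if $j\notin D$, and to $2^{-X}$ if $j\in D$. This gives, respectively,
\begin{align*}
\Pr[X\ge2\lambda]&\le 4^{-\lambda}(1+1/m)^{m\lambda}\le\exp(-\lambda/3),\\
\Pr[X\le4\lambda]&\le 16^{\lambda}(1-4/m)^{m\lambda}\le\exp(-\lambda/3),
\end{align*}
because $\ln4-1$ and $4-\ln16$ both exceed $1/3$.

Let $N=(3n/d)^d$, so that $\exp(-\lambda/3)\le N^{-3}$. The standard estimate $\sum_{s\le d}\binom ns\le N$ shows that there are at most $N$ admissible sets, and also that $n\le N$. By a union bound over the pairs $(D,j)$, the property fails with probability at most $N^2\cdot N^{-3}\le1/n$.
\end{proof}

Now let $\cT$ have this property, and let at most $e\le\lambda$ outcomes be wrong. They lie in at most $\lambda$ blocks, so each item gains or loses at most $\lambda$ votes. Defective items therefore have more than $3\lambda$ votes, and all others have fewer. Thus Algorithm~\ref{alg:decode} returns $D$.

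\subsection{Decoding complexity}

In each block, the decoder reads $2mL$ outcomes, evaluates $f$ at most once in time $O(dL)$, and records at most one vote in a binary trie in time $O(L)$. The total time is $O(t)$. The hash functions occupy $O(m\lambda\cdot dL)=O(t)$ bits. We have proved the following theorem.

\begin{theorem}
\label{thm:main}
Let $1\le u\le d<n$ and $e\ge0$ be integers. The matrix $\cT$ has
\[
t=O\left(d^2\ln n\cdot\left(e+d\ln\frac{3n}{d}\right)\right)
\]
rows and is described by $O(t)$ bits. With probability at least $1-1/n$ over the choice of $\cT$, Algorithm~\ref{alg:decode} identifies every set of between $u$ and $d$ defective items in $u$-NATGT, in time $O(t)$ and in the presence of up to $e$ wrong outcomes. All implied constants are absolute.
\end{theorem}

\subsection{Instantiation of the parameters}

It remains to express Theorem~\ref{thm:main} in the parameters of~\cite{source}. Their factor $\ln(n/d_0)$ can be close to zero when $n<2d$, so we treat that range directly.

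\begin{corollary}
\label{cor:main}
Let $2\le u\le d<n$ be integers, let $p\in[0,1)$, and let $h$ be as in~\eqref{eq:hk}. There is a measurement matrix with $t=O(hd\ln n)$ rows that identifies every set of between $u$ and $d$ defective items in $u$-NATGT, in time $O(t)$ and in the presence of up to $e=\lceil h/d_0\rceil$ wrong outcomes. In particular, Corollaries~1 and~2 of~\cite{source} hold with absolute constants and with the same matrix.
\end{corollary}

\begin{proof}
We have $d/2\le d_0\le d$ and $h/d_0\ge d_0\ln(1+1/d_0)\ge\ln2$. Hence $e=O(h/d)$.

If $n\ge2d$, then $d\ln(3n/d)\le 3d\ln(n/d)\le6h/d_0$, and Theorem~\ref{thm:main} gives $t=O(hd\ln n)$.

If $n<2d$, test every prefix of each of the $n$ cyclic shifts of $(0,\ldots,n-1)$. Repeat each test $2e+1$ times, and take majorities to remove the errors. In each shift, the shortest positive prefix ends at the $u$th defective item, and every defective item is the $u$th in some shift. The number of tests and the decoding time are $O(n^2e)=O(hd)$.

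Finally, $d\ln n=\sfW\exp(\sfW)\ge\sfW^2$, so $1\le d\ln n\le k$. Also, $k$ is at most each of $k\ln n$, $\dec_0$, and $\dec_1$, and $e\ge ph/d_0$. This gives all the bounds of~\cite{source}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A chain of nested threshold tests computes an order statistic of the defective set. This observation yields the main result of~\cite{source} by an elementary argument, uniformly in the threshold and with decoding time linear in the number of tests. Our construction is randomized, and for fixed $u$ it uses a factor of about $d$ more tests, up to logarithms, than the designs of~\cite{cheraghchi}, which come without a fast decoder. We leave open whether an equally simple scheme can save this factor, be made explicit, or handle a positive gap.

\begin{thebibliography}{99}

\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

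\bibitem{damaschke}
P.~Damaschke, ``Threshold group testing,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS~4123, pp.~707--718, 2006.

\bibitem{source}
T.~V. Bui, M.~Kuribayashi, M.~Cheraghchi, and I.~Echizen, ``Improved encoding and decoding for non-adaptive threshold group testing,'' arXiv:1901.02283, 2019.

\bibitem{cheraghchi}
M.~Cheraghchi, ``Improved constructions for non-adaptive threshold group testing,'' \emph{Algorithmica}, vol.~67, no.~3, pp.~384--417, 2013.

\bibitem{bui2017}
T.~V. Bui, M.~Kuribayashi, M.~Cheraghchi, and I.~Echizen, ``Efficiently decodable non-adaptive threshold group testing,'' in \emph{Proc. IEEE ISIT}, 2018; arXiv:1712.07509.

\bibitem{bcv}
T.~V. Bui, Y.~M. Chee, and V.~K. Vu, ``Efficient designs for threshold group testing without gap,'' arXiv:2405.05827, 2024.

\bibitem{chan}
C.~L. Chan, S.~Cai, M.~Bakshi, S.~Jaggi, and V.~Saligrama, ``Near-optimal stochastic threshold group testing,'' arXiv:1304.6027, 2013.

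\bibitem{reisizadeh}
A.~Reisizadeh, P.~Abdalla, and R.~Pedarsani, ``Sub-linear time stochastic threshold group testing via sparse-graph codes,'' in \emph{Proc. IEEE ITW}, 2018.

\bibitem{hofstad}
R.~van der Hofstad, N.~M\"uller, and C.~Riddlesden, ``An information-theoretic analysis of threshold group testing,'' arXiv:2606.11353, 2026.

\bibitem{coja}
A.~Coja-Oghlan, R.~van der Hofstad, L.~Krieg, N.~M\"uller, C.~Riddlesden, and O.~Scheftelowitsch, ``Algorithms for threshold group testing,'' arXiv:2606.27127, 2026.

\bibitem{cormode}
G.~Cormode and S.~Muthukrishnan, ``What's hot and what's not: Tracking most frequent items dynamically,'' \emph{ACM Trans. Database Syst.}, vol.~30, no.~1, pp.~249--278, 2005.

\bibitem{grotesque}
S.~Cai, M.~Jahangoshahi, M.~Bakshi, and S.~Jaggi, ``GROTESQUE: Noisy group testing (quick and efficient),'' arXiv:1307.2811, 2013.

\bibitem{saffron}
K.~Lee, R.~Pedarsani, and K.~Ramchandran, ``SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes,'' arXiv:1508.04485, 2015.

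\bibitem{shapley}
L.~S. Shapley and M.~Shubik, ``A method for evaluating the distribution of power in a committee system,'' \emph{Amer. Polit. Sci. Rev.}, vol.~48, no.~3, pp.~787--792, 1954.

\bibitem{wegman}
M.~N. Wegman and J.~L. Carter, ``New hash functions and their use in authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol.~22, no.~3, pp.~265--279, 1981.

\bibitem{bui2018}
T.~V. Bui, M.~Kuribayashi, T.~Kojima, R.~Haghvirdinezhad, and I.~Echizen, ``Efficient (nonrandom) construction and decoding for non-adaptive group testing,'' arXiv:1804.03819, 2018.

\end{thebibliography}

\end{document}
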